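\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{When can the domain of attraction be detected?\\
Finite sample confidence bounds from the mean excess plot\\ under a drift condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The slope of the mean excess plot is used to decide whether data come from the Fr\'echet, Gumbel or Weibull domain of attraction. The usual confidence bounds neglect a bias that decays only logarithmically for the normal and lognormal laws. We assume instead that, above a given quantile, the local shape parameter is monotone and its distance from its limit $\xi$ is at most a given function $\Lambda$ times its rate of change. Under this drift condition we construct from the plot a confidence interval for $\xi$ that is valid for every sample size and every real $\xi$. At each law that meets the condition with a factor two to spare and whose drift decreases in size, no valid interval has a smaller order of length, once that order is small. For such laws with logarithmic bias, including the normal and the lognormal for suitable $\Lambda$ and quantile, the constant is optimal too. The domain can be identified consistently on the whole class if and only if $\int^\infty ds/\Lambda(s)=\infty$. One version of the interval is eventually valid for every law in a domain of attraction whose tail quantile function lies in a Hardy field, although no rule identifies the domain consistently for all these laws.
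\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the first decision made in an analysis of extremes: is the tail heavy, light or bounded? For river flows, insurance claims or pollutant levels, the answer governs how one extrapolates beyond the data, and whether a mean or a variance exists. It is commonly read from the mean excess (ME) plot. A rising plot suggests the Fr\'echet domain of attraction, a flat one the Gumbel domain, and a falling one the Weibull domain \citep{GR10}.

\citet{DG13,DG15} proposed to turn this reading into a confidence statement by putting bounds around the plot. Their bounds use the $k$ largest observations and assume that the bias is $o(k^{-1/2})$. In the simulations of \citet{DG15} the method recognises exponential data as Gumbel, is doubtful for normal data, and fails for lognormal data. We ask when the domain can be detected with a guaranteed error probability, such laws included, and how sharp the bounds can then be.

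\subsection{The ME plot and its slope}\label{subsec:plot}

Let $X_1,\dots,X_n$ be iid with distribution $F$ and order statistics $X_{(1)}\ge\dots\ge X_{(n)}$. The ME function is $M(u)=\E[X-u\mid X>u]$. In the absence of ties the ME plot consists of the points $(X_{(k+1)},T_k/k)$, $1\le k<n$, where
\begin{equation}\label{eq:T}
T_k=\sum_{i=1}^k\big(X_{(i)}-X_{(k+1)}\big)=\sum_{i=1}^k i\,\big(X_{(i)}-X_{(i+1)}\big).
\end{equation}
We index thresholds by their \emph{level} $s$, meaning exceedance probability $e^{-s}$, and put
\[
Q(s)=F^{\leftarrow}(1-e^{-s}),\qquad \gamma(s)=Q''(s)/Q'(s).
\]
We call $\gamma$ the \emph{local shape}. It is identically $\xi$ for the generalized Pareto distribution (GPD) with shape $\xi$. If $\gamma(s)\to\xi\in\R$, then $F$ lies in the maximum domain of attraction $D(G_\xi)$ \citep[Corollary 1.1.10]{dHF}. The cases $\xi>0$, $\xi=0$ and $\xi<0$ are the Fr\'echet, Gumbel and Weibull cases. When $M$ is finite, $M(Q(s))=e^s\int_s^\infty e^{-t}Q'(t)\,dt$, and differentiation gives
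\begin{equation}\label{eq:slope}
1+M'(Q(s))=\int_0^\infty\exp\Big\{\int_s^{s+v}(\gamma(t)-1)\,dt\Big\}\,dv .
\end{equation}
So the slope of the ME function is about $\gamma/(1-\gamma)$.

A sample says nothing about $\gamma$ much beyond the level $\log n$, whereas the domain depends on $\gamma(\infty)$. The plot does show how fast $\gamma$ is still moving, and our assumption ties the unseen movement to this visible drift. Throughout, $a>0$, and $\Lambda:[0,\infty)\to[1,\infty)$ is continuous, nondecreasing and regularly varying at infinity.

\begin{Assumption}[Drift condition]\label{ass}
On $[a,\infty)$ the function $Q$ is $C^2$ with $Q'>0$, the local shape $\gamma$ is monotone and locally absolutely continuous with a finite limit $\xi$, and
\begin{equation}\label{eq:drift}
|\gamma(s)-\xi|\le\Lambda(s)\,|\gamma'(s)|\qquad\text{for almost every } s\ge a .
\end{equation}
\end{Assumption}

Write $\K(\Lambda,a)$ for the class of such laws. The condition bounds neither $\xi$ nor the size of the bias, and it does not fix the sign of the bias. When $1/\Lambda$ is integrable it does not impose any rate of convergence. We prove the following.

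\begin{enumerate}
\item An interval $I_n$, computed from the ME plots of the two halves of the sample, contains $\xi$ with probability at least $1-\alpha$ for every $n$ and every $F\in\K(\Lambda,a)$ (Theorem~\ref{thm:cover}). It uses $\Lambda$ and $a$, but needs no choice of $k$.
\item Its length is at most of order $r_n(F)$, defined in \eqref{eq:rn}, once $r_n(F)$ is small. If $F$ is regular in the sense of Definition~\ref{def:reg}, then no interval valid on the class has a smaller order of length at $F$, even one designed for that $F$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). If in addition $\Lambda|\gamma'|$ is regularly varying with negative index, the constant is optimal too (Theorem~\ref{thm:sharp}).
\item The domain can be identified consistently on all of $\K(\Lambda,a)$ if and only if $\int^\infty ds/\Lambda(s)=\infty$ (Theorems~\ref{thm:possible} and~\ref{thm:impossible}).
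\item With $\Lambda(s)=(1+s)\log^2(e+s)$ and $a=a_n$ growing slowly, $I_n$ is eventually valid for every non-oscillating law in a domain of attraction, as defined in Section~\ref{subsec:misc}. It shrinks whenever $\gamma(s)-\xi=o(1/\log s)$ (Theorem~\ref{thm:hardy}). No valid interval shrinks for all non-oscillating laws (Remark~\ref{rem:noshrink}).
\end{enumerate}

Many tests of the Gumbel hypothesis are reviewed by \citet{NFA}. Their calibration for growing $k$ requires a $k$ for which the bias is negligible. \citet{Rod} gives tests that separate specified classes of tails. The fixed-$k$ approach of \citet{MW} needs no bias condition, but its precision does not improve with $n$. Minimax rates for estimating $\xi$ under a given bound on the bias are due to \citet{HW} and \citet{Drees}. Uniformly valid confidence sets are studied by \citet{CK}, by \citet{SW} and in the recent preprint \citet{Hon}. These three papers concern Pareto-type tails, so the domain is known in advance. We know of no earlier interval that is valid in finite samples across the three domains and has optimal length for both polynomial and logarithmic bias.

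Several ideas are borrowed. The comparison of spacings in Proposition~\ref{prop:compare} is the convex ordering argument of \citet{BD}, and its use on many windows at once is as in \citet{DW}. Optimality at individual laws under a shape constraint is the benchmark of \citet{CLX}. Condition \eqref{eq:drift} plays the part that self-similarity plays in \citet{GN}. The diagonal argument in Section~\ref{subsec:no} is classical \citep{LS,DP}, and the fast-growing germs used there follow \citet{Sj}.

Section~\ref{subsec:misc} fixes notation. Section~\ref{sec:finite} gives finite sample results for short pieces of the ME plot. In Section~\ref{sec:bounds} we combine the pieces into confidence bounds and prove their optimality. Section~\ref{sec:detect} treats detection of the domain, and Section~\ref{sec:examples} works out examples.

\subsection{Miscellany}\label{subsec:misc}

Fix $\alpha\in(0,1/2)$. We always realise the sample as $X_i=Q(E_i)$ with $E_i$ iid standard exponential. The length of an interval $I$ is $|I|$, and $x\pm h$ denotes $[x-h,x+h]$. Constants $c,C$ may change from line to line. By the uniform convergence theorem for regularly varying functions \citep{BGT}, $\log\Lambda$ is uniformly continuous. In particular $\Lambda(s+7)\le C\Lambda(s)$.

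For $F\in\K(\Lambda,a)$ the function $\gamma-\xi$ does not change sign, and integrating \eqref{eq:drift} gives
\begin{equation}\label{eq:decay}
|\gamma(t)-\xi|\le|\gamma(s)-\xi|\exp\Big\{-\int_s^t\frac{du}{\Lambda(u)}\Big\},\qquad a\le s\le t .
\end{equation}

A \emph{Hardy field} is a field of germs of real functions at $+\infty$, or to the left of a finite point, that is closed under differentiation. Each member is eventually monotone and of constant sign, and so has a limit in $[-\infty,\infty]$. We need two facts.
\begin{itemize}
\item[(H1)] Every Hardy field lies in one that contains the constants and the identity and is closed under $\exp$, $\log$ and antiderivatives; see \citet{Ros}.
\item[(H2)] If $h$ belongs to a Hardy field $\mathcal H$ and tends to $+\infty$, then $\{g\circ h^{-1}:g\in\mathcal H\}$ is a Hardy field at $+\infty$. This follows from $(g\circ h^{-1})'=(g'/h')\circ h^{-1}$.
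\end{itemize}
We call $F$ \emph{non-oscillating} if the germ of $Q$ at $+\infty$ lies in a Hardy field. By (H1), and (H2) with $h=-\log(1-F)$, this holds whenever $F$ has near its right endpoint a density built from arithmetic operations, $\exp$ and $\log$. The normal, lognormal, gamma, Weibull, Student, Burr, log-gamma and beta laws are examples.

\section{Finite sample results for the ME plot}\label{sec:finite}

In this section the sample size is $m$, and we assume only that $Q$ is $C^2$ with $Q'>0$ on $[a,\infty)$. For $j\ge0$ and $k=2^j$ with $4k<m$, three points of the ME plot give the location and scale invariant statistic
\begin{equation}\label{eq:ghat}
\hat\gamma_j=1+\log_2\frac{T_{2k}-T_k}{T_{4k}-T_{2k}} ,
\end{equation}
which we set to $0$ if either difference vanishes. The $k$ largest observations cancel in \eqref{eq:ghat}, so no moment condition will be needed. Put $t_j=\log(m/2^j)$.

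\subsection{Comparison with the GPD case}

Let $\hat\gamma_j^{\,x}$ be the statistic \eqref{eq:ghat} for the GPD sample $Q_x(E_i)$, where $Q_x(s)=\int_0^se^{xt}dt$. Let $q_j(x,p)$ be its $p$-quantile, which can be simulated. For $0<\beta<1/2$ define
\[
B_j(\beta)=\big[\inf\{x:q_j(x,1-\beta)\ge\hat\gamma_j\},\ \sup\{x:q_j(x,\beta)\le\hat\gamma_j\}\big]\cap\R .
\]
The left endpoint does not exceed the right one, because every real $x$ belongs to one of the two sets. Let the \emph{window} $W_j(\beta)$ be the nonrandom closed interval from the $\beta$-quantile of $E_{(4k+1)}$ to the $(1-\beta)$-quantile of $E_{(k+1)}$.

\begin{Proposition}\label{prop:compare}
The quantiles $q_j(x,p)$ are nondecreasing in $x$. If $W_j(\beta)\subset[a,\infty)$, then with probability at least $1-4\beta$ the interval $B_j(\beta)$ contains $\gamma(s)$ for some $s\in W_j(\beta)$.
\end{Proposition}

\begin{proof}
Let $N(s)=\#\{i:E_i>s\}$. If $E_{(4k+1)}\ge a$, then \eqref{eq:T} gives
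\[
T_{2k}-T_k=\int_{E_{(2k+1)}}^{E_{(k+1)}}N(s)Q'(s)\,ds,\qquad
T_{4k}-T_{2k}=\int_{E_{(4k+1)}}^{E_{(2k+1)}}N(s)Q'(s)\,ds .
\]
Suppose that $\gamma\le x$ on $[E_{(4k+1)},E_{(k+1)}]$. Then $Q'(s)e^{-xs}$ is nonincreasing there. Replacing this factor by its value at $E_{(2k+1)}$ can only increase the first integral and decrease the second. Hence $\hat\gamma_j\le\hat\gamma_j^{\,x}$. The inequality is reversed if $\gamma\ge x$. Applied to two GPDs, for which the argument works at all levels, this proves the first claim.

Write $\gamma(W_j(\beta))=[x^-,x^+]$. Outside an event of probability at most $4\beta$ we have
\[
[E_{(4k+1)},E_{(k+1)}]\subset W_j(\beta),\qquad \hat\gamma_j^{\,x^+}\le q_j(x^+,1-\beta),\qquad \hat\gamma_j^{\,x^-}\ge q_j(x^-,\beta).
\]
Then $q_j(x^-,\beta)\le\hat\gamma_j\le q_j(x^+,1-\beta)$. So the left endpoint of $B_j(\beta)$ is at most $x^+$ and the right endpoint is at least $x^-$. Thus $B_j(\beta)$ meets $[x^-,x^+]$.
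\end{proof}

\subsection{Size of the fluctuations}

\begin{Lemma}\label{lem:fluct}
Suppose that $|\gamma|\le\Gamma$ on $[a,\infty)$ and $t_{j+3}\ge a$. There are a constant $C$ depending only on $\Gamma$ and a nonrandom $\bar\gamma_j\in\gamma([t_{j+2},t_j])$ such that, with $k=2^j$:
\begin{enumerate}
\item[(i)] $\PP(|\hat\gamma_j-\bar\gamma_j|>y)\le C/(ky^2)$ for $0<y\le1$;
\item[(ii)] if $k\beta\ge C$, then $W_j(\beta)\subset[t_{j+3},t_{j-1}]$, and $B_j(\beta)\subset\hat\gamma_j\pm C/\sqrt{k\beta}$ on the event $\{|\hat\gamma_j|\le\Gamma+1\}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $D=\max_{k\le i\le4k}|E_{(i+1)}-\log(m/i)|$. By R\'enyi's representation, $E_{(i+1)}=\sum_{l=i+1}^m e_l/l$ with $e_l$ iid standard exponential. For $i\ge k$ its mean is within $1/k$ of $\log(m/i)$ and its variance is at most $1/k$. Kolmogorov's maximal inequality gives
\begin{equation}\label{eq:D}
\PP(D>y+1/k)\le 1/(ky^2),\qquad y>0 .
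\end{equation}
If $D\le\log2$, these order statistics all lie in $[t_{j+3},t_{j-1}]$, where $Q'$ is within a factor $16^\Gamma$ of $Q'(t_j)$.

By \eqref{eq:T}, $T_{2k}-T_k$ is a linear combination of $Q(E_{(i+1)})$, $k\le i\le2k$, with coefficients whose absolute values sum to $4k$. Replacing each $E_{(i+1)}$ by $\log(m/i)$ changes it by at most $CkDQ'(t_j)$, and turns it into $\int_{t_{j+1}}^{t_j}\lceil me^{-s}\rceil Q'(s)\,ds$. The same reasoning applies to $T_{4k}-T_{2k}$. With $V_j=\int_{t_{j+1}}^{t_j}e^{-s}Q'(s)\,ds$ we obtain, on $\{D\le\log 2\}$,
\[
T_{2k}-T_k=mV_j\big(1+O(D+1/k)\big),\qquad T_{4k}-T_{2k}=mV_{j+1}\big(1+O(D+1/k)\big).
\]
Put $\bar\gamma_j=\log_2(2V_j/V_{j+1})$. The ratio $2V_j/V_{j+1}$ is a weighted average of
\[
\frac{Q'(s+\log2)}{Q'(s)}=\exp\int_s^{s+\log2}\gamma(t)\,dt,\qquad t_{j+2}\le s\le t_{j+1},
\]
so $\bar\gamma_j\in\gamma([t_{j+2},t_j])$. For $y\le1$, the event $|\hat\gamma_j-\bar\gamma_j|>y$ forces $D+1/k>cy$. Now (i) follows from \eqref{eq:D} if $ky\ge4/c$, and is trivial otherwise.

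The first part of (ii) also follows from \eqref{eq:D}. For the second, apply (i) to the GPDs with shape $|x|\le\Gamma+2$, for which $\bar\gamma_j=x$. Let $C_1$ be the resulting constant and take $y=2\sqrt{C_1/(k\beta)}$, which is at most $1/2$ if $k\beta$ is large. Then $q_j(x,\beta)$ and $q_j(x,1-\beta)$ lie in $x\pm y$. Taking $x=\hat\gamma_j-2y$ and $x=\hat\gamma_j+2y$, and using monotonicity in $x$, gives $B_j(\beta)\subset\hat\gamma_j\pm2y$.
\end{proof}

\section{Creating confidence bounds for the shape parameter}\label{sec:bounds}

\subsection{The bounds and their coverage}

Let $m=\lfloor n/2\rfloor$ and take two disjoint subsamples of size $m$. The first only decides how to share the error probability among the windows. Let $\hat\gamma_j^{\circ}$ be its statistics \eqref{eq:ghat}, and let $J$ be the least minimiser of
\[
\hat\ell_j=\Lambda(t_j)\big(|\hat\gamma^\circ_j-\hat\gamma^\circ_{j+5}|+2^{-j/2}\big)
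\]
over all $j\ge0$ with $t_{j+8}\ge a$. Put $J=0$ if there is no such $j$. Set
\[
\beta_j=\frac{\alpha}{10(1+|j-J|)^2},\qquad W_j=W_j(\beta_j),\qquad B_j=B_j(\beta_j),
\]
where $B_j$ is computed from the second subsample.

Call a pair $(i,j)$ \emph{usable} if $W_i,W_j\subset[a,\infty)$ and $\max W_i<\min W_j$. For such a pair we continue the movement from $B_i$ to $B_j$ as far as \eqref{eq:decay} allows:
\begin{gather*}
\lambda_{ij}=\Big(\exp\Big\{\int_{\max W_i}^{\min W_j}\frac{ds}{\Lambda(s)}\Big\}-1\Big)^{-1},\\
I_{ij}=\{y+\lambda(y-z):\ y\in B_j,\ z\in B_i,\ 0\le\lambda\le\lambda_{ij}\}.
\end{gather*}
Each $I_{ij}$ is an interval containing $B_j$. Finally, let $I_n$ be the intersection of the $I_{ij}$ over all usable pairs, with $I_n=\R$ if there are none.

\begin{Theorem}\label{thm:cover}
For every $n$ and every $F\in\K(\Lambda,a)$, with probability at least $1-\alpha$ we have $\xi\in I_n$ and, for every usable pair, $\gamma(s)\in I_{ij}$ for all $s\ge\max W_j$.
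\end{Theorem}

\begin{proof}
Condition on the first subsample. We have $\sum_j4\beta_j\le0.4\,(\pi^2/3-1)\alpha<\alpha$. By Proposition~\ref{prop:compare}, with probability at least $1-\alpha$ every $B_j$ with $W_j\subset[a,\infty)$ contains a value $\gamma(s_j)$ with $s_j\in W_j$.

For a usable pair put $y=\gamma(s_j)$ and $z=\gamma(s_i)$. By \eqref{eq:decay}, $y-\xi=\theta(z-\xi)$ for some $\theta$ with $0\le\theta\le\lambda_{ij}/(1+\lambda_{ij})$. Hence
\[
\xi=y+\frac{\theta}{1-\theta}\,(y-z)\in I_{ij}.
\]
For $s\ge s_j$ the value $\gamma(s)$ lies between $y$ and $\xi$, so it is in $I_{ij}$ too.
\end{proof}

\begin{Remark}\label{rem:verdict}
Declare the Fr\'echet domain if $I_n$ is a nonempty subset of $(0,\infty)$, and the Weibull domain if it is a nonempty subset of $(-\infty,0)$. A wrong declaration has probability at most $\alpha$. The theorem also bounds the slope of the ME function, including beyond the data. On the same event, if $I_{ij}\subset[x_1,x_2]$ with $x_2<1$, then \eqref{eq:slope} gives
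\[
\frac{x_1}{1-x_1}\le M'(u)\le\frac{x_2}{1-x_2}
\]
for all $u$ between $Q(\max W_j)$ and the right endpoint of $F$.
\end{Remark}

\subsection{The length of the bounds}

Put $\sigma(s)=e^{s/2}/\sqrt n$, the order of the sampling error at level $s$, and
\begin{equation}\label{eq:rn}
r_n(F)=\min_{s\ge a}\ \Lambda(s)\big(|\gamma(s+7)-\gamma(s)|+\sigma(s)\big).
\end{equation}
The number $7$ simply leaves room for two windows and a gap.

\begin{Theorem}\label{thm:upper}
Let $\Gamma,\eps>0$. There are $C,r_0>0$, depending only on $\Gamma,\eps,\alpha,\Lambda$, with the following property. If $F\in\K(\Lambda,a)$, $|\gamma|\le\Gamma$ on $[a,\infty)$ and $r_n(F)\le r_0$, then
\[
\PP\big(|I_n|\le Cr_n(F)\big)\ge1-\eps .
\]
\end{Theorem}

\begin{proof}
If $B_j\subset y_0\pm h$ and $B_i\subset z_0\pm h$, the definition of $I_{ij}$ gives
\begin{equation}\label{eq:len}
|I_{ij}|\le\lambda_{ij}|y_0-z_0|+2(1+2\lambda_{ij})h .
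\end{equation}
Write $r=r_n(F)$, $v_j=\Lambda(t_j)2^{-j/2}$ and $\ell_j=\Lambda(t_j)|\bar\gamma_j-\bar\gamma_{j+5}|+v_j$.

Let $s$ attain the minimum in \eqref{eq:rn}, and choose the integer $j_0$ with $s\le t_{j_0+8}<s+\log2$. Then $t_{j_0}<s+7$ and $2^{-j_0/2}\le C\sigma(s)\le Cr$. So for small $r_0$ the index $j_0$ is a candidate for $J$, and $\ell_{j_0}\le Cr$.

By Lemma~\ref{lem:fluct}(i), every candidate $j$ satisfies
\[
\PP(|\hat\ell_j-\ell_j|>y)\le Cv_j^2/y^2,\qquad0<y\le1 .
\]
We use this twice, taking $r_0$ small enough that $y\le1$ each time. First, for large $C_1$, with probability at least $1-\eps/3$ we have $v_J\le\hat\ell_J\le\hat\ell_{j_0}\le C_1r$. Second, $v_{j+1}^2\le v_j^2/2$, so for large $C_2$,
\[
\sum_{j:\,v_j\le C_1r}\PP(|\hat\ell_j-\ell_j|>C_2r)\le 2CC_1^2/C_2^2\le\eps/3 .
\]
Hence $\ell_J\le(C_1+C_2)r$ with probability at least $1-2\eps/3$.

Condition on such a value $J=j$. Then $2^{-j/2}\le Cr_0$ and $\beta_j,\beta_{j+5}\ge\alpha/360$, so Lemma~\ref{lem:fluct}(ii) applies to $j$ and $j+5$. The pair $(j+5,j)$ is therefore usable, and its gap contains $[t_{j+4},t_{j+3}]$. This gives $\lambda_{j+5,j}\le\Lambda(t_j)/\log2$. By both parts of the lemma, with conditional probability at least $1-\eps/3$,
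\[
B_l\subset\bar\gamma_l\pm C2^{-j/2},\qquad l=j,\ j+5 .
\]
Now \eqref{eq:len} yields $|I_n|\le C\ell_j\le Cr$.
\end{proof}

\subsection{Optimality at individual laws}

\begin{Definition}\label{def:reg}
A law $F\in\K(\Lambda,a)$ is \emph{regular} if, on $[a,\infty)$, $\gamma$ is $C^1$, $|\gamma'|$ is nonincreasing and $2|\gamma-\xi|\le\Lambda|\gamma'|$.
\end{Definition}

Every GPD is regular. Theorem~\ref{thm:hardy} supplies many more examples.

\begin{Theorem}\label{thm:lower}
Let $\Gamma>0$ and $0<\eps<1$. There are $\kappa,r_0>0$, depending only on $\Gamma,\eps,\Lambda$, with the following property. If $F\in\K(\Lambda,a)$ is regular, $|\gamma|\le\Gamma$ on $[a,\infty)$ and $r_n(F)\le r_0$, then some $\tilde F\in\K(\Lambda,a)$ with index $\tilde\xi$ satisfies
\[
|\tilde\xi-\xi|=\kappa r_n(F),\qquad d_{TV}(F^{\otimes n},\tilde F^{\otimes n})\le\eps .
\]
Consequently, every interval $I_n'$ with coverage at least $1-\alpha$ on $\K(\Lambda,a)$ satisfies
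\[
\PP_F\big(|I'_n|\ge\kappa r_n(F)\big)\ge1-2\alpha-\eps .
\]
\end{Theorem}

\begin{proof}
The last claim follows from the first: under $F$, the interval contains both $\xi$ and $\tilde\xi$ with probability at least $1-2\alpha-\eps$.

Write $r=r_n(F)$, $\Delta=\kappa r$ and $A=\gamma-\xi$. We assume $A\ge0$; for $A\le0$, reverse the sign of the perturbation. Constants $C$ below do not depend on $\kappa$. A direct change of $\gamma$ could move a finite endpoint by a detectable amount, so we perturb the hazard rate instead.

\emph{Step 1: the critical level.} Let $s_*$ be the least $s\ge a$ with $\Lambda(s)\sigma(s)\ge r/2$. Since $r\ge\Lambda(a)\sigma(a)$, we have $r/2\le\Lambda(s_*)\sigma(s_*)\le r$. By \eqref{eq:rn} and the monotonicity of $|\gamma'|$,
\begin{equation}\label{eq:slack}
\Lambda(s)|\gamma'(s)|\ge r/14,\qquad a\le s<s_* .
\end{equation}
A minimiser $s$ in \eqref{eq:rn} has $\Lambda(s)\sigma(s)\le r$, so $s\le s_*+2$. By \eqref{eq:drift} it also satisfies $7A(s+7)\le\Lambda(s+7)|\gamma(s+7)-\gamma(s)|\le Cr$. For small $r_0\le1$ it follows that
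\begin{equation}\label{eq:near}
|\gamma-\xi|\le1/20\quad\text{on }[s_*+9,\infty).
\end{equation}

\emph{Step 2: the perturbation.} Put
\[
\eta=\frac{\Delta}{\Lambda(s_*)}\le2\kappa\sigma(s_*),\qquad
\phi(s)=\exp\Big\{-\frac{2(s-s_*)_+}{\Lambda(s_*)}\Big\},\qquad \delta=-\Delta(1-\phi).
\]
Then $|\delta(s)|\le2\eta(s-s_*)_+$. Solve $p_0'+\gamma p_0=\delta$ on $[a,\infty)$ by
\[
p_0(s)=\int_{s_*}^s\delta(t)\frac{Q'(t)}{Q'(s)}\,dt\quad\text{if }\xi\ge-\tfrac14,\qquad
p_0(s)=-\int_s^\infty\delta(t)\frac{Q'(t)}{Q'(s)}\,dt\quad\text{if }\xi<-\tfrac14 .
\]
Consider levels $s,t\ge\max(a,s_*-1)$. By \eqref{eq:near} and $|\gamma|\le\Gamma$, the ratio $Q'(t)/Q'(s)$ is at most $Ce^{0.3(s-t)}$ for $t\le s$ in the first case. It is at most $Ce^{-0.2(t-s)}$ for $t\ge s$ in the second. In both cases
\begin{equation}\label{eq:p}
|p_0(s)|\le C\eta\,e^{0.3(s-s_*)},\qquad s\ge\max(a,s_*-1).
\end{equation}
Let $\chi$ be a translate of a fixed smooth function with values in $[0,1]$, equal to $0$ up to $s_*-1$ and to $1$ from $s_*$ on. Set $p=\chi p_0$ on $[a,\infty)$ and $p=0$ below $a$.

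Let $S=\log(2n/\eps)$, which exceeds $s_*$. Since $e^{S-s_*}=2/(\eps\sigma(s_*)^2)$ and $\sigma(s_*)\le1$, \eqref{eq:p} gives
\begin{equation}\label{eq:psmall}
\sup_{[0,S]}|p|+\int_0^S|p(s)|\,ds\le C\kappa,\qquad \int_0^Sp(s)^2e^{-s}ds\le C\kappa^2/n .
\end{equation}
For small $\kappa$ define $\psi(s)=\int_0^sdt/(1+p(t))$, and define $\tilde Q$ up to the level $\psi(S)$ by $\tilde Q\circ\psi=Q$. Then $\psi(a)=a$ and $\tilde Q'\circ\psi=(1+p)Q'$ on $[a,S]$. So the local shape of $\tilde Q$ satisfies
\[
\tilde\gamma\circ\psi=(1+p)\gamma+p'=\gamma+\delta+\chi'p_0\qquad\text{on }[a,S].
\]
Put $\tilde\xi=\xi-\Delta$. Beyond $\psi(S)$, extend $\tilde Q$ as a $C^2$ function by requiring $\tilde\gamma'=-(\tilde\gamma-\tilde\xi)$. Let $\tilde F$ be the law of $\tilde Q(E_1)$.

\emph{Step 3: $\tilde F\in\K(\Lambda,a)$.} Beyond $\psi(S)$, \eqref{eq:drift} holds because $\Lambda\ge1$. On $[a,S]$ put
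\[
g=\tilde\gamma\circ\psi-\tilde\xi=A+\Delta\phi+\chi'p_0 .
\]
For $s>s_*$ we have $g>0$, and regularity gives $-\Lambda g'\ge2g$. For $s<s_*$ we have $p_0'=-\gamma p_0$, so by \eqref{eq:p} both $\chi'p_0$ and its derivative are bounded by $C\eta$. By \eqref{eq:slack}, $\eta\le14\kappa|\gamma'|$ and $\Delta\le14\kappa\Lambda|\gamma'|$ there. Hence
\[
-g'\ge(1-C\kappa)|\gamma'|,\qquad g\le(\tfrac12+C\kappa)\Lambda|\gamma'|\qquad\text{on }[a,s_*).
\]
So for small $\kappa$ the function $g$ is positive and decreasing on $[a,S]$, with $-\Lambda g'\ge\frac32g$ almost everywhere. Finally $\tilde\gamma'\circ\psi=(1+p)g'$. By \eqref{eq:psmall} and the uniform continuity of $\log\Lambda$, we have $(1+p)\,\Lambda\circ\psi\ge\frac23\Lambda$ for small $\kappa$. This proves \eqref{eq:drift} for $\tilde F$.

\emph{Step 4: the distance.} Up to the level $S$, an observation from $F$ is $Q(E)$ with $E$ of hazard rate $1$, and one from $\tilde F$ is $Q(Y)$ with $Y$ of hazard rate $1/(1+p)$. The Kullback--Leibler divergence of the law of $\min(E,S)$ from that of $\min(Y,S)$ is
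\[
\int_0^S\Big(\log(1+p)-1+\frac1{1+p}\Big)e^{-s}ds\le C\kappa^2/n ,
\]
by \eqref{eq:psmall}. By Pinsker's inequality the two censored samples can be coupled to agree with probability at least $1-C\kappa$. Under $F$, censoring occurs with probability at most $ne^{-S}=\eps/2$. The total variation distance is thus at most $C\kappa+\eps/2$, which is at most $\eps$ for small $\kappa$.
\end{proof}

\subsection{The exact constant for slow convergence}

\begin{Theorem}\label{thm:sharp}
Let $F\in\K(\Lambda,a)$ be regular, with $\Lambda|\gamma'|$ regularly varying of negative index. Put $L=\log n$ and $\omega_n=\Lambda(L)|\gamma'(L)|$. For every $\eps>0$,
\[
\PP_F\big(|I_n|\le(1+\eps)\omega_n\big)\to1 ,
\]
also when $I_n$ is computed with any $a_n\in[a,L/2]$ in place of $a$. Any intervals $I'_n$ with coverage at least $1-\alpha$ on $\K(\Lambda,a)$ satisfy
\[
\liminf_{n\to\infty}\PP_F\big(|I'_n|\ge(1-\eps)\omega_n\big)\ge1-2\alpha .
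\]
\end{Theorem}

\begin{proof}
Take $j=\lceil\sqrt L\,\rceil$ and $i=2j$, so that $t_i,t_j\sim L$ and $\beta_i,\beta_j\ge c/L^2$. By Lemma~\ref{lem:fluct}, the pair is usable for large $n$, and with probability tending to one $B_l\subset\bar\gamma_l\pm2^{-j/4}$ for $l=i,j$. Moreover
\[
\lambda_{ij}\le\frac{\Lambda(L)}{(j-4)\log2},\qquad|\bar\gamma_i-\bar\gamma_j|\le(j+2)\log2\cdot|\gamma'(t_{i+2})| .
\]
The function $|\gamma'|$ is regularly varying, and $2^{-j/4}$ decays faster than any power of $L$. So \eqref{eq:len} gives the first claim.

For the second, assume again that $A=\gamma-\xi\ge0$. By Karamata's theorem $A$ is regularly varying. Hence so is $A/(\Lambda|\gamma'|)$, which lies in $(0,1/2]$, and $1-A/(\Lambda|\gamma'|)$ is slowly varying. Thus $d=\Lambda|\gamma'|-A$ is positive, continuous and regularly varying with negative index. With $S=L+\log L$, this implies $d_n:=\min_{[a,S]}d\sim d(S)$ \citep[Theorem 1.5.3]{BGT}.

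Put $\xi_1=\gamma(S)$ and $\xi_2=\xi-d_n$. For $l=1,2$, let $F_l$ have the same $Q$ as $F$ up to the level $S$, and local shape $\xi_l+(\gamma(S)-\xi_l)e^{S-s}$ for $s\ge S$. Both laws are in $\K(\Lambda,a)$, since $0\le\gamma-\xi_l\le A+d_n\le\Lambda|\gamma'|$ on $[a,S]$. Their samples coincide with that of $F$ with probability at least $1-ne^{-S}=1-1/L$. So under $F$ the interval $I'_n$ contains both $\xi_1$ and $\xi_2$ with probability at least $1-2\alpha-o(1)$. Finally $\xi_1-\xi_2=A(S)+d_n\sim\omega_n$.
\end{proof}

\section{Detecting the domain of attraction}\label{sec:detect}

\subsection{Where detection is possible}

\begin{Theorem}\label{thm:possible}
Suppose that $\int^\infty ds/\Lambda(s)=\infty$. Then $|I_n|\to0$ in probability for every $F\in\K(\Lambda,a)$. Moreover, one rule names the correct domain with probability tending to one for every $F\in\K(\Lambda,a)$.
\end{Theorem}

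\begin{proof}
Along $s=a,a+7,a+14,\dots$ the increments $|\gamma(s+7)-\gamma(s)|$ are summable and the numbers $1/\Lambda(s)$ are not. Hence $\inf_s\Lambda(s)|\gamma(s+7)-\gamma(s)|=0$. So $r_n(F)\to0$, and Theorem~\ref{thm:upper} applies.

For the rule, take $j=\lfloor\frac12\log_2m\rfloor$ and
\[
\delta_n=n^{-1/8}+\exp\Big\{-\frac12\int_a^{t_{j+2}}\frac{ds}{\Lambda(s)}\Big\}\to0 .
\]
By \eqref{eq:decay} and Lemma~\ref{lem:fluct}, $\hat\gamma_j-\xi=o_P(\delta_n)$. Declare Fr\'echet if $\hat\gamma_j>\delta_n$, Weibull if $\hat\gamma_j<-\delta_n$, and Gumbel otherwise.
\end{proof}

Just on the other side of this integral test, the drift condition becomes automatic for non-oscillating laws. The reason is that a function tending to zero cannot have an integrable logarithmic derivative.

\begin{Theorem}\label{thm:hardy}
Compute $I_n$ with $\Lambda_*(s)=(1+s)\log^2(e+s)$ and with levels $a_n\to\infty$, $a_n\le\frac12\log n$. Let $F\in D(G_\xi)$ be non-oscillating, $\xi\in\R$.
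\begin{enumerate}
\item[(i)] For all large $n$, $F$ is a regular member of $\K(\Lambda_*,a_n)$, and $\PP(\xi\in I_n)\ge1-\alpha$.
\item[(ii)] If $\gamma(s)-\xi=o(1/\log s)$, then $r_n(F)\to0$. Hence $|I_n|\to0$ in probability, at the rate that Theorem~\ref{thm:lower} shows to be optimal for $\K(\Lambda_*,a_n)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By (H1), some Hardy field contains both $Q$ and $\Lambda_*$. Since $F\in D(G_\xi)$, $Q$ is not eventually constant, so $Q'>0$ eventually. Then $\gamma$ is in the field and has a limit in $[-\infty,\infty]$. This limit is $\xi$, because
\[
\frac{Q(s+2)-Q(s+1)}{Q(s+1)-Q(s)}\to e^{\xi}
\]
by \citet[Theorem 1.1.6]{dHF}. The function $|\gamma'|$ is eventually monotone and integrable, hence eventually nonincreasing.

The function $\Lambda_*|\gamma'|-2|\gamma-\xi|$ has an eventual sign. If that sign were negative, the derivative of $\log|\gamma-\xi|$ would be bounded in absolute value by the integrable function $2/\Lambda_*$. This contradicts $\gamma\to\xi$. Together with Theorem~\ref{thm:cover}, this proves (i).

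The function $\Lambda_*|\gamma'|$ has a limit in $[0,\infty]$. A nonzero limit would give $|\gamma(s)-\xi|\ge c/\log s$ for large $s$. So in (ii) the limit is zero, and the choice $s=\frac12\log n$ in \eqref{eq:rn} shows that $r_n(F)\to0$. The constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} do not depend on $a$, so both apply.
\end{proof}

The sample size from which (i) holds depends on $F$.

\subsection{Where detection is impossible}\label{subsec:no}

\begin{Theorem}\label{thm:impossible}
Let $\mathcal C$ be either $\K(\Lambda,a)$ with $\int^\infty ds/\Lambda(s)<\infty$, or the class of non-oscillating laws that lie in some domain of attraction. For any tests $\varphi_n:\R^n\to[0,1]$ there is an $F\in\mathcal C$ in the Gumbel domain with
\begin{equation}\label{eq:imp}
\limsup_n\E_F\varphi_n\ \ge\ \inf\Big\{\limsup_n\E_G\varphi_n:\ G\in\mathcal C\text{ in the Fr\'echet domain}\Big\}.
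\end{equation}
It can be chosen to have a concave ME function and to satisfy the usual second order condition with $\rho=0$. The same holds with ``Weibull'' and ``convex'' in place of ``Fr\'echet'' and ``concave''.
\end{Theorem}

\begin{proof}
We construct continuous nonincreasing functions $\gamma_l:[0,\infty)\to(0,\frac12]$, $l\ge1$, with positive limits. They satisfy $\gamma_{l+1}=\gamma_l$ on $[0,\tau_l]$, where $\tau_l$ may be taken arbitrarily large once $\gamma_l$ is known. Let $F_l$ be given by $Q_l(s)=\int_0^s\exp\{\int_0^t\gamma_l\}\,dt$, and let $F$ be given in the same way by $\gamma=\lim_l\gamma_l$. We shall ensure that
\begin{equation}\label{eq:goal}
F_l\in\mathcal C,\qquad F\in\mathcal C,\qquad\gamma\to0,\qquad\gamma'/\gamma\to0 .
\end{equation}

Let $P$ be the right side of \eqref{eq:imp}. Given $F_l$, choose $n_l>n_{l-1}$ with $\E_{F_l}\varphi_{n_l}\ge P-1/l$. Then choose $\tau_l\ge\max\{\tau_{l-1}+l,\log(ln_l)\}$. Samples of size $n_l$ from $F$ and $F_l$ coincide with probability at least $1-1/l$. So $\E_F\varphi_{n_l}\ge P-2/l$, which gives \eqref{eq:imp}.

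Concavity of $M$ follows from \eqref{eq:slope}. By \eqref{eq:goal}, $\gamma(\log t)$ is positive, slowly varying and tends to zero, which gives the second order condition \citep[Theorem 2.3.12]{dHF}. For the Weibull statement use $-\gamma_l$. It remains to carry out the constructions.

\emph{Case 1: $\mathcal C=\K(\Lambda,a)$.} The function $w(s)=\exp\{-\int_0^sdt/\Lambda(t)\}$ has a positive limit. Put $\gamma_l=wh_l$, where $h_1=\frac12$ and
\[
h_{l+1}(s)=h_l(s)\,2^{-\min\{1,\,(s-\tau_l)_+/l\}} .
\]
Each $h_l$ is nonincreasing, so $-\Lambda\gamma_l'\ge\gamma_l\ge\gamma_l-\gamma_l(\infty)$, and the same holds for $\gamma$. Clearly $\gamma\to0$. Also $\gamma'/\gamma\to0$, because $\Lambda\to\infty$.

\emph{Case 2: non-oscillating laws.} We construct the inverse function of $1/\gamma_l$. For a function $u_1$ of $x$, define
\begin{equation}\label{eq:u}
u_{k+1}=-u_k/u_k',\qquad\text{so that}\qquad\Big(\log\frac{u_{k+1}}{u_k}\Big)'=\frac1{u_{k+1}}-\frac1{u_{k+2}} .
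\end{equation}
At stage $l$ we have a smooth positive $u_1$ on $[2,b_l)$ with $u_1(2)=1$ and $u_1'<0$, and a point $c_l\in[b_l-1,b_l)$, such that
\begin{equation}\label{eq:chain}
0<u_1\le u_2\le\dots\le u_l=b_l-x\qquad\text{on }[c_l,b_l).
\end{equation}
We start with $b_1=3$, $c_1=2$ and $u_1=3-x$. Define $\gamma_l(s)=1/x$, where $x$ solves $1/u_1(x)=1+s$. Then $\gamma_l$ decreases to $1/b_l$. Near $b_l$, the function $u_1$ arises from $b_l-x$ by repeated use of $u_k=\exp\{-\int dx/u_{k+1}\}$. So $F_l$ is non-oscillating by (H1) and (H2).

To reach stage $l+1$, take $x_l\in(c_l,b_l)$ so close to $b_l$ that $\tau_l=1/u_1(x_l)-1$ is as large as required. Change $u_l$ smoothly to the right of $x_l$, so that its slope stays in $[-1,0)$ and soon becomes a small negative constant. If this constant is small enough, the new zero $b_{l+1}$ is at least $b_l+1$. Redefine $u_{l-1},\dots,u_1$ on $[x_l,b_{l+1})$ by solving $u_k'=-u_k/u_{k+1}$ with the old values at $x_l$.

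Then $u_{l+1}\ge u_l$ on $[c_l,b_{l+1})$, and $u_{l+1}=b_{l+1}-x$ near $b_{l+1}$. By \eqref{eq:u} and downward induction on $k<l$, each ratio $u_{k+1}/u_k$ is nondecreasing on $[c_l,b_{l+1})$, and so stays at least $1$. This gives \eqref{eq:chain} at stage $l+1$.

In the limit we obtain $u_1$ on $[2,\infty)$ such that, for each $k$, $0<u_k\le u_{k+1}$ eventually. Put $y_k=1/u_k$, so that $y_k'=y_ky_{k+1}$. Every $y_k$ is eventually increasing, so its logarithmic derivative $y_{k+1}$ is bounded away from zero, and $y_k\to\infty$. The ratio $y_{k+1}/y_k=-u_k'$ is integrable, and eventually nonincreasing by \eqref{eq:u}, so it tends to zero. L'H\^opital's rule now gives
\[
\log y_{k+1}=o(\log y_k)\qquad\text{for every }k .
\]
Every nonzero real polynomial in $y_1,y_2,\dots$ is therefore asymptotic to its lexicographically largest term, and is eventually nonzero. These polynomials form a ring closed under differentiation, so their quotients form a Hardy field. By (H1) and (H2), $F$ is non-oscillating. Finally $\gamma=1/x\to0$ and $\gamma'/\gamma=-1/(xy_1y_2)\to0$.
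\end{proof}

\begin{Remark}\label{rem:noshrink}
On either class no rule names the domain consistently. Nor can any interval have pointwise asymptotic coverage $1-\alpha$ and length tending to zero at every member. Otherwise the Fr\'echet declaration of Remark~\ref{rem:verdict} would have asymptotic probability at most $\alpha$ at Gumbel members and at least $1-\alpha$ at Fr\'echet members, contrary to \eqref{eq:imp}. So the extra hypothesis in Theorem~\ref{thm:hardy}(ii) cannot simply be dropped.
\end{Remark}

\section{Examples}\label{sec:examples}

Take $\Lambda(s)=c(1+s)$ with $c>4$, so that Theorem~\ref{thm:possible} applies. Each law below is non-oscillating, which justifies differentiating its asymptotic expansion. Each is a regular member of $\K(\Lambda,a)$ once $a$ is large enough for that law. We fix such an $a$. The calculations are theoretical: we report no simulations and have not tuned the construction for moderate $n$.

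\subsection{Polynomial bias}

For every GPD, including the exponential and uniform laws, $r_n(F)=\Lambda(a)e^{a/2}/\sqrt n$. So $I_n$ attains the parametric rate.

If $|\gamma'(s)|\asymp e^{\rho s}$ with $\rho<0$, the two terms of \eqref{eq:rn} balance at $s=\log n/(1-2\rho)$, and
\[
r_n(F)\asymp\Lambda(\log n)\,n^{\rho/(1-2\rho)} .
\]
For the Beta$(2,2)$ law, in the Weibull domain, $\rho=-1/2$ and the optimal length is of order $n^{-1/4}\log n$. For Student's law with $\nu$ degrees of freedom, in the Fr\'echet domain, $\rho=-2/\nu$ and the order is $n^{-2/(\nu+4)}\log n$.

A large constant $\Lambda$ removes the logarithm and recovers the estimation rate of \citet{HW}. But $\K(\Lambda,a)$ contains the normal law only if $\Lambda(s)\ge(1+o(1))s$. Within this family of classes, a factor $\log n$ is therefore the exact price of covering the normal law.

\subsection{Logarithmic bias}

For the standard normal law $Q(s)\sim\sqrt{2s}$, so $\gamma(s)\sim-1/(2s)$ and $\gamma'(s)\sim1/(2s^2)$. For the standard lognormal law, $\gamma(s)\sim(2s)^{-1/2}$ and $\gamma'(s)\sim-(2s)^{-3/2}$. In both cases $I_n$ contains $0$ with probability at least $1-\alpha$ for every $n$. By Theorem~\ref{thm:sharp}, the shortest possible lengths are asymptotically
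\[
\frac{c}{2\log n}\quad\text{(normal)}\qquad\text{and}\qquad\frac{c}{2\sqrt{2\log n}}\quad\text{(lognormal)},
\]
and $I_n$ attains them.

This explains the lognormal experiment of \citet{DG15}. Their plot rises because the local shape is positive at the levels it displays. By the proof of Theorem~\ref{thm:sharp}, a lognormal sample coincides, with probability tending to one, with a sample from a law in the Fr\'echet domain whose index is asymptotic to $(2\log n)^{-1/2}$. Valid bounds must therefore leave room both for that value and for zero. The interval $I_n$ finds the necessary room from the observed decline of the slope.

\end{document}
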